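# The Causal Marginal Problem With Many Treatments: Sharp Bounds And A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Separate trials often test different treatments against the same outcome. Requiring their structural causal models (SCMs) to be marginals of one joint SCM, which is the causal marginal problem, constrains Probabilities of Causation that no single trial identifies. The problem is well understood for two binary treatments. For $d$ binary treatments its defining linear program has $2^{2^d}$ variables. Here we determine how hard the problem is, for every fixed number of arms and outcome values.

For binary variables we describe the sharp joint region of all $d$ Probabilities of Causation by convex conditions in $2^d$ variables. We prove that deciding membership is PSPACE-complete, even when the only question is whether the Tian–Pearl upper bounds can be attained together. Nevertheless, every inconsistency of size $\epsilon$ is witnessed by $O(\epsilon^{-2})$ trials, which can be found in time linear in $d$ for fixed $\epsilon$. Once a single treatment has three arms, or the outcome has three values, the problem becomes NEXP-complete, even with an inverse-polynomial tolerance. In that case, unconditionally, no efficiently checkable family of inequalities detects all inconsistencies.

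## 1 Introduction

A randomised trial identifies the average effect of a treatment, but only bounds the probability that the treatment caused an individual's outcome [1]. Gresele et al. [2] showed that a trial of a *different* treatment can narrow these bounds, because the two SCMs must be marginals of a joint one. Sani, Mastakouri and Janzing [3] derived symbolic bounds from this idea. They noted that the constraints become unwieldy beyond two treatments, proposed information theory as a tractable alternative, and left the merging of many datasets open.

This raises the question of whether counterfactual models can be merged at scale. We answer it in the setting of [2, 3], with independent treatments, one outcome and no confounding. The answer changes abruptly between two and three values.

| Setting | Exact consistency | Consistency up to $\epsilon$ |
|---|---|---|
| All variables binary | PSPACE-complete | $d\,2^{O(1/\epsilon^2)}$ operations, for arm probabilities bounded below |
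| One three-arm treatment, or a three-valued outcome | NEXP-complete | NEXP-complete for $\epsilon=d^{-O(1)}$ |

Earlier exact results concern one or two treatments. Sani and Mastakouri [4] give closed-form bounds from one external dataset, and Shu and Li [5] establish sharp closed forms for one multi-valued treatment. Zeitler and Silva [6] use local consistency to obtain relaxations.

The closest hardness result is due to Gopalan, Nisan and Roughgarden [7]. In our terms, they show that deciding whether the trials' tables have any joint distribution is #P-hard. That problem lies in $\mathrm P^{\#\mathrm P}$, so our results identify the additional cost of counterfactuals. Dörfler et al. [8] prove PSPACE- and NEXP-completeness for satisfiability in causal languages with a summation operator. Their input is an arbitrary formula that can relate any variables. Ours is a constant-size table for each treatment, and no datum mentions two treatments. The main difficulty is to encode a computation in such data.

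Section 2 fixes notation and Section 3 defines the problem. Section 4 solves the binary case, and Section 5 gives the completeness results. Section 6 draws the consequences for information theoretic falsification, and Section 7 discusses what remains open. Proofs are in the Appendix.

## 2 Preliminaries

Write $[k]=\{0,\dots,k-1\}$. The treatments $X_1,\dots,X_d$ are independent, and $X_i\in[k_i]$ has a known rational law $\pi_i$ with full support. Their joint law is $\mu$. In response function form [9], a joint SCM for the outcome $Z\in[m]$ is
$$Z=F(X),$$
where $F$ is a random function independent of $X$.

Let $x^{i\to a}$ be $x$ with coordinate $i$ set to $a$. The points $x^{i\to a}$, $a\in[k_i]$, form a *line* in direction $i$. The *Hamming graph* joins points that differ in exactly one coordinate, and $\alpha$ denotes the independence number of a graph. A function is *additive* if it is a sum of functions of single coordinates. When the summands are polynomially bounded integers, dynamic programming computes its law under $\mu$ in polynomial time.

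We use three published results.

**(F1) Optimisation and membership** [10, Chapters 4 and 6]. Consider rational polytopes whose dimension and vertex encoding length are polynomially bounded. An oracle that returns optimal vertices for linear functionals decides membership in polynomial time. Conversely, for a full-dimensional polytope with a given interior point, a membership oracle maximises linear functionals in polynomial time.

**(F2) Minimum cuts.** The minimum cut value of a network with unary integer capacities is computable in polylogarithmic space. Indeed, it reduces in logarithmic space to bipartite perfect matching [11, 12], which on $N$ vertices has uniform circuits of depth $O(\log^2N)$ and size $N^{O(\log N)}$ [13].

**(F3) Proofs with projection queries** [14]. Call a map between bit strings a *projection* if each output bit is a constant, an input bit or a negated input bit. For each language in NEXP, a polynomial-time algorithm maps an input to projections $Q_1,\dots,Q_t$ on $\{0,1\}^r$ and a 3CNF formula $D$ with the following property. For a yes-input, some Boolean function $\Pi$ satisfies $D(\Pi(Q_1\xi),\dots,\Pi(Q_t\xi))=1$ for all $\xi$. For a no-input, every $\Pi$ does so for at most half of the $\xi$.

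## 3 Counterfactuals And Many Causal Marginals

In the trial of $X_i$, the other treatments are part of the noise. Thus $Z=N_i(X_i)$, where the response function
$$N_i=\big(F(X^{i\to a})\big)_{a\in[k_i]}$$
is independent of $X_i$. The law $\nu_i$ of $N_i$ is the $i$-th *marginal SCM*.

**Definition 1 (causal marginal problem).** A family $\nu=(\nu_1,\dots,\nu_d)$ is *consistent* if it arises from one joint SCM. It is *$\epsilon$-far* if every consistent family differs from it by more than $\epsilon$ in some entry. For fixed $k$ and $m$, the problem $\mathrm{CMP}(k,m)$ asks whether a given rational family with all $k_i\le k$ is consistent.

This is the counterfactual consistency of [2]. The consistent families form the convex hull of those given by deterministic SCMs $F=f$. For a linear functional $\Phi$ of $\nu$, we write $\Phi(f)$ for its value at the marginals of $f$.

In the binary case, put $p_{ia}=\mathbb P(Z=1\mid X_i=a)$. Let $t_i=\mathbb P(N_i(1)=1,\,N_i(0)=0)$ be the Probability of Necessity and Sufficiency (PNS) of $X_i$. The response functions $\mathbf 0,\mathbf 1,\mathbf{ID},\mathbf{NOT}$ then have masses
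$$1-p_{i0}-t_i,\qquad p_{i1}-t_i,\qquad t_i,\qquad p_{i0}-p_{i1}+t_i. \tag{1}$$
Their non-negativity gives the Tian–Pearl bounds $(p_{i1}-p_{i0})_+\le t_i\le\min(p_{i1},1-p_{i0})$.

One special case takes only observable data as input.

**Definition 2 (joint necessity).** Given the tables $\mathbb P(X_i,Z)$ of uniformly randomised trials with a binary outcome, decide whether some joint SCM reproduces them and has the following property: almost surely, if $Z=1$, then changing any single treatment would have given $Z=0$.

This asks whether one counterfactual probability, that every treatment was a but-for cause of a positive outcome, has sharp upper bound 1.

## 4 Bounding Probabilities Of Causation Jointly

In this section all variables are binary. For $q:\{0,1\}^d\to[0,1]$, write $q_{ia}=q(X^{i\to a})$. If $q(x)=\mathbb P(Z=1\mid X=x)$ were known, each $t_i$ would obey the stratified bounds of Dawid, Musio and Murtas [15]. It turns out that, given $q$, the $t_i$ can be chosen within these bounds independently of each other.

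**Theorem 1.** *Binary marginal SCMs with parameters $(p_{i0},p_{i1},t_i)$ are consistent if and only if there is $q:\{0,1\}^d\to[0,1]$ such that, for all $i$ and $a$,*
$$\mathbb E\,q_{ia}=p_{ia},\qquad \mathbb E\,(q_{i1}-q_{i0})_+\;\le\; t_i\;\le\;\mathbb E\min(q_{i1},1-q_{i0}). \tag{2}$$

These conditions are convex in $q$, and they remove one exponential from the problem. With a fixed tolerance, the other exponential disappears too.

**Theorem 2.** *Suppose all $\pi_i(a)\ge\eta$, and let $T=\lfloor 9/(2\eta\epsilon^2)\rfloor+1$. In $O(dT2^T)$ arithmetic operations one can find either*

1. *at most $T$ of the marginal SCMs that are already inconsistent, or*
2. *a joint SCM whose marginals are within $\epsilon$ of all $d$ given ones in every entry.*

**Example 1 (the order $\epsilon^{-2}$ is optimal).** Take fair treatments with $p_{i1}=(1+\theta)/2$, $p_{i0}=(1-\theta)/2$ and $t_i=\theta$. In a majority vote of an odd number $n$ of treatments, each has effect at least $1/\sqrt{2n}$. Mixing the vote with a fair coin therefore merges any $n\le 1/(2\theta^2)$ of these SCMs. Bessel's inequality gives $\sum_i(p_{i1}-p_{i0})^2\le1$ in every joint SCM, so the whole family is $\theta/4$-far once $d>4/\theta^2$.

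## 5 The Complexity Of Merging

### 5.1 Encoding Computations In Trials

We start from exponentially large graphs with short descriptions. The *step* $+i$ changes bit $i$ of a string from 0 to 1, and fails if that bit is 1. The step $-i$ is its inverse. A *rule* is a sequence of steps that toggles some bit an odd number of times.

A list of rules defines a *rewriting graph* $\Gamma$ on $\{0,1\}^n$, in which two strings are adjacent if a rule takes one to the other without failing. Its *size* is $n$ plus the number of rules. It is *two-sided* if every rule toggles bit 1 an odd number of times.

**Lemma 1 (hard rewriting graphs).**

*(a) Computing $\alpha(\Gamma)$ for two-sided $\Gamma$ is PSPACE-hard.*

*(b) Every language in NEXP has a polynomial-time map to rewriting graphs such that yes-inputs give 4-colourable graphs, and no-inputs give $\alpha(\Gamma)\le2^n(1/4-\mathrm{size}^{-O(1)})$.*

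Next we place a subdivision of $\Gamma$ in the space of treatment combinations, on a set that can be recognised from one small additive score.

**Lemma 2 (embedding).** *From $\Gamma$ one can compute in polynomial time a Hamming graph $H=[\kappa]\times\{0,1\}^{n'}$, an additive function $A:H\to\{0,\dots,B\}$ with $B$ polynomially bounded, and a set $\mathcal R\subseteq\{0,\dots,B\}$. Adjacent points have different values of $A$, and $W=A^{-1}(\mathcal R)$ satisfies*
$$\alpha(H[W])=\alpha(\Gamma)+\tfrac12\big(|W|-2^n\big). \tag{3}$$
*One can always take $\kappa=3$, and one can take $\kappa=2$ if $\Gamma$ is two-sided.*

The trials' tables give access only to additive functions of the treatments, and the indicator of $W$ is far from additive. Further treatments remove this obstacle.

**Lemma 3 (additive weights suffice).** *Given $H$, $A$ and $\mathcal R$ as in Lemma 2, one can compute in polynomial time an additive integer weight function on a Hamming graph $H\times\{0,1\}^{n''}$, and an integer $c$, such that the maximum weight of an independent set is $c+\alpha(H[W])$.*

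**Theorem 3.** *The following hold under polynomial-time Turing reductions.*

*(a) $\mathrm{CMP}(2,2)$ is PSPACE-complete. So are joint necessity for two-arm trials, and the question whether the Tian–Pearl upper bounds of $d$ fair trials can all be attained by one SCM.*

*(b) Joint necessity is NEXP-complete when one trial has three arms and all others have two.*

### 5.2 Hardness With A Tolerance

The construction of Lemma 3 computes on an exponentially small part of the population, so it needs exact data. A second construction avoids this. For $m\in\{2,3\}$ and an additive $A$ with values in $\{0,\dots,B\}$, consider objectives on functions $g$ with values in $[m]$ of the form
$$\Psi(g)=\mathbb E\,h\big(A(X),g(X)\big)+\sum_i\sum_{a<b}\mathbb E\,\psi_i\big(g(X^{i\to a}),g(X^{i\to b})\big). \tag{4}$$
Here $h$ and the $\psi_i$ are rational, and $\psi_i(z,z')=\mathbb I\{z\ne z'\}$ for $z,z'\in\{0,1\}$.

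**Lemma 4 (arbitrary rewards).** *Add two fair treatments and $B+1$ Bernoulli$(\lambda)$ treatments, with $0<\lambda\le1/2$. One can compute in polynomial time a linear functional $\Phi$ of the marginal SCMs and a constant $c$ such that, for an explicit extension $g\mapsto f_g$,*
$$\Phi(f_g)=\Psi(g)+c,\qquad \max_f\Phi(f)=\max_g\Psi(g)+c .$$
*The coefficients of $\Phi$ are polynomially bounded in the number of treatments, $\max|h|$, $\max|\psi_i|$, $(1-\lambda)^{-B}$ and $1/\pi_{\min}$, where $\pi_{\min}$ is the smallest arm probability.*

There are two minimal non-binary settings:

- **(I)** a binary outcome, one three-arm treatment, and all other treatments binary;
- **(II)** a three-valued outcome and binary treatments.

**Theorem 4.** *For all fixed $k,m\ge2$ with $(k,m)\ne(2,2)$, $\mathrm{CMP}(k,m)$ is NEXP-complete under polynomial-time many-one reductions. In both (I) and (II), hardness holds with uniformly randomised treatments.*

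*Moreover, there is a constant $C$ such that, in both settings, it is NEXP-hard to distinguish consistent families from $d^{-C}$-far ones. For this statement each treatment is uniform or Bernoulli$(1/d)$.*

## 6 Limits Of Information Theoretic Falsification

In [3], counterfactual influence is measured by $I(X_i:Z\mid N_i)$. For binary variables, (1) shows that it equals $H(X_i)(2t_i-p_{i1}+p_{i0})$. Theorem 1 therefore also gives the exact region of jointly possible influences.

One might hope to describe such regions by entropy inequalities. Call a test, or a system of falsification certificates, *sound* if it never rejects a consistent family.

**Corollary 1.** *The following hold in settings (I) and (II).*

*(a) No sound system of polynomial-length certificates, checkable in polynomial time, covers all $d^{-C}$-far families.*

*(b) Unless $\mathrm{EXP}=\mathrm{NEXP}$, no sound test running in exponential time rejects all $d^{-C}$-far families.*

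*In the binary case, such certificates for all inconsistent families would imply $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$.*

Part (a) needs no complexity assumption. Part (b) covers the linear program that imposes all Shannon inequalities on $X_1,\dots,X_d,N_1,\dots,N_d,Z$, with entropies computed to polynomially many bits. It also excludes any analogue of Theorem 1 as a linear program constructible in exponential time.

## 7 Discussion

**Where the hardness comes from.** Suppose SCMs are hypothesised for only a fixed number of treatments, and the other trials contribute just their tables. A linear functional can then be maximised separately in each stratum of the other treatments. Summing over strata is a #P computation, so (F1) places that problem in $\mathrm P^{\#\mathrm P}$. Our lower bounds rely on counterfactual claims about many treatments at once.

**Limitations.** The results concern worst-case inputs. Theorem 3 uses exact data and Turing reductions, and the tolerance in Theorem 4 uses some rare treatments.

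**Future work.** We do not know whether the binary problem can be solved in time polynomial in both $d$ and $1/\epsilon$. Theorem 4 rules this out for larger alphabets.

**Conclusion.** Binary counterfactual models can be merged exactly in polynomial space, and to any fixed accuracy in linear time. A third value in the outcome, or in one treatment, makes merging as hard as any problem in nondeterministic exponential time.

# Appendix

## A Proof For Theorem 1

Given a joint SCM, put $q(x)=\mathbb P(F(x)=1)$. The Fréchet inequalities on each line, averaged over the lines in direction $i$, give (2).

Conversely, let $q$ satisfy (2), and let $U$ be uniform on $[0,1]$. For $J\subseteq\{1,\dots,d\}$ define
$$F_J(x)=\begin{cases}\mathbb I\{U<q(x)\}&\text{if }\sum_{i\in J}x_i\text{ is even},\\ \mathbb I\{1-U<q(x)\}&\text{otherwise.}\end{cases}$$
Each $F_J$ has $\mathbb P(F_J(x)=1)=q(x)$, so it reproduces the tables.

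If $i\notin J$, the two ends of a line in direction $i$ use the same uniform variable, and the PNS equals the lower bound in (2). If $i\in J$, they use $U$ and $1-U$, and the PNS equals the upper bound. Write $t_i$ as a convex combination of the two bounds, with weight $w_i$ on the upper one. Choose $J$ independently of $U$, including each $i$ with probability $w_i$. This realises every $t_i$. ∎

## B Proof For Theorem 2

We use a perceptron-type potential argument. Related arguments appear in [16, 17].

Let $\delta=\epsilon/3$, and write (2) as $6d$ convex inequalities $G(q)\le0$. Each has the form $G(q)=\mathbb E\,\varphi(q_{i0},q_{i1})$, where $\varphi$ is convex and has a subgradient $(\theta_0,\theta_1)\in\{0,\pm1\}^2$ at every point. Hence $G$ has the subgradient $\zeta(x)=\theta_{x_i}(x_{-i})/\pi_i(x_i)$ in $L^2(\mu)$, and $\|\zeta\|^2\le2/\eta$.

Start from $q\equiv1/2$. While some $G(q)>\delta$, replace $q$ by $q-(\delta\eta/2)\zeta$, clipped to $[0,1]$. Stop after at most $T$ updates. The function $q$ depends only on the treatments whose inequalities have been used, so a round costs $O(d2^T)$ operations.

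Suppose $T$ updates occur and the marginal SCMs used are consistent. By Theorem 1, some $q^*$ satisfies all their inequalities. At each update $\langle\zeta,q-q^*\rangle>\delta$. Clipping does not increase the distance to $q^*$, so $\|q-q^*\|^2$ falls by at least
$$\delta^2\eta-(\delta\eta/2)^2(2/\eta)=\delta^2\eta/2.$$
It starts at most at $1/4$, while $T\delta^2\eta/2>1/4$. This contradiction gives the first alternative.

Otherwise the algorithm stops with all $G(q)\le\delta$. Move each $t_i$ to the nearest point of its interval in (2), and apply the construction of Theorem 1 to $q$. Each of $p_{i0},p_{i1},t_i$ changes by at most $\delta$, so each entry of (1) changes by at most $\epsilon$. ∎

## C Proof Of Lemma 1

An *instruction* tests some specified bits against a pattern and overwrites them with another pattern. If the patterns differ, it is a rule, because a bit that is tested but unchanged can be toggled twice.

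### C.1 Part (a)

We use the standard reduction from reachability to matching [11]. Take a polynomial-space machine that never re-enters its initial state and has a unique accepting configuration. Encode the state, head position and tape as a string. The transitions are then given by polynomially many instructions.

Add an instruction leading from the accepting configuration to the initial configuration $y^0$. The machine accepts exactly when $y^0$ lies on a directed cycle. Also add a loop at every $y\ne y^0$, using for each $i$ an instruction that tests $y_i\ne y^0_i$ and changes nothing. Now the machine accepts exactly when the strings can be partitioned into directed cycles.

Prefix a new first bit, and let every instruction change it from 0 to 1. This gives a two-sided rewriting graph. It is bipartite, and its perfect matchings are those partitions into cycles. By König's theorem, the machine accepts exactly when $\alpha(\Gamma)$ is half the number of vertices.

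### C.2 Part (b)

**Colourings.** Start from (F3). The textbook reduction turns $D$ into a 3-colouring instance with a vertex for each variable, a palette triangle and auxiliary vertices. A variable is true when it has the colour of a designated palette vertex. Add a fourth palette vertex adjacent to all other vertices, and call the result $G_0$.

Give each palette vertex $j$ a constant query $Q_j$ to a fresh address, and each auxiliary vertex $j$ the query $Q_j\xi=(j,\xi)$ to fresh addresses. All queries are projections. Let $t$ now denote the number of vertices of $G_0$.

For a yes-input, some $[4]$-valued $\Pi$ makes $j\mapsto\Pi(Q_j\xi)$ a proper colouring of $G_0$ for every $\xi$. For a no-input, any $\Pi$ does so for at most half of the $\xi$, since comparison with the designated palette colour turns $\Pi$ into a Boolean proof.

**Separate tables.** View the $Q_j$ as affine maps over $\mathbb F_2$, numbered by non-decreasing rank. For $j'<j$, let $E_{jj'}=\{\xi:Q_j\xi\in\operatorname{im}Q_{j'}\}$. If this affine subspace is non-empty, we can compute an affine bijection $M_{jj'}$ of $\mathbb F_2^r$ such that
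$$Q_{j'}M_{jj'}\xi=Q_j\xi\qquad\text{for }\xi\in E_{jj'}.$$
To do so, choose affine sections of both maps over the intersection of their images, and a linear injection of the kernel of $Q_j$ into that of $Q_{j'}$. These define an affine injection on $E_{jj'}$, which extends to a bijection.

Introduce tables $V_j:\mathbb F_2^r\to[4]$ and the following tests:

1. $V_j(\xi)\ne V_{j'}(\xi)$, for each edge $jj'$ of $G_0$;
2. $V_j(\xi)=V_j(\xi\oplus e_i)$, for each bit $i$ that $Q_j$ does not read;
3. $V_j(\xi)=V_{j'}(M_{jj'}\xi)$ for $\xi\in E_{jj'}$, for each $j'<j$.

For a yes-input, $V_j=\Pi\circ Q_j$ passes all tests.

Conversely, suppose each test fails for at most $\delta2^r$ values of $\xi$. By test 2, resampling the unread bits changes $V_j$ with probability at most $r\delta$. Hence $V_j$ agrees with some $\Pi_j\circ Q_j$ outside a fraction $r\delta$. Define $\Pi(a)=\Pi_{j'}(a)$, where $j'$ is least with $a\in\operatorname{im}Q_{j'}$. By test 3 and the bijectivity of $M_{jj'}$,
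$$\mathbb P_\xi\big(V_j(\xi)\ne\Pi(Q_j\xi)\big)\le r\delta+(j-1)(\delta+r\delta)\le t(r+1)\delta .$$
With test 1, $\Pi$ gives a proper colouring outside a fraction $t^2(r+2)\delta$. So for a no-input some test fails on a fraction at least $\delta_0=1/(2t^2(r+2))$.

**Elementary tests.** For each test 3, choose an affine bijection $M'$ that takes $E_{jj'}$ onto a subcube. Write $M'$ and $M_{jj'}M'^{-1}$ as products of $O(r^2)$ NOT and controlled-NOT gates. Replace the test by a chain of new tables, with an equality test across each gate and, in the middle, one equality test restricted to the subcube.

For a yes-input all tests can still be passed. A failure of test 3 at $\xi$ forces some test in its chain to fail at the image of $\xi$ under a fixed bijection. So for a no-input some test fails on a fraction at least $\delta_1=\delta_0/O(r^2)$.

**The graph.** Pad the number of tables to a power of two. The vertices of $\Gamma$ are the triples (table, $\xi$, colour). Join triples that differ only in colour, and pairs of triples that violate a test. Polynomially many instructions describe these edges.

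If all tests pass, then $(V,\xi,c)\mapsto c-V(\xi)\bmod4$ is a proper colouring of $\Gamma$. An independent set of size $2^n/4-u$ assigns colours to all but $u$ table entries. Any completion then fails each test for at most $2u$ values of $\xi$. For a no-input this gives $u\ge\delta_12^{r-1}\ge2^n\,\mathrm{size}^{-O(1)}$, since every table contributes a rule. ∎

## D Proof Of Lemma 2

Replacing the first step $s$ of a rule by $s,-s,s$, we may assume every rule has length $\ell\ge3$. Define the *checksum*
$$\sigma(y)=2y_1+\sum_{i\ge2}(2i-1)y_i\in\{0,\dots,\sigma_{\max}\}.$$
The coefficients are distinct and positive, so the change in checksum identifies a step. For a given rule, let $D_j$ be the change caused by its first $j$ steps.

**Tokens.** Create a token $\beta_\sigma$ for each $\sigma\in\{0,\dots,\sigma_{\max}\}$. A *track* is a rule together with a value $\sigma$ such that $\sigma$ and $\sigma+D_\ell$ both lie in this range. For each track create new tokens $\omega_1,\dots,\omega_\ell$, and put $\omega_0=\beta_\sigma$ and $\omega_{\ell+1}=\beta_{\sigma+D_\ell}$. Choose $\tau_1,\dots,\tau_\ell\in[\kappa]$ with
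$$\tau_1=\sigma\bmod2,\qquad\tau_\ell=(\sigma+D_\ell)\bmod2,\qquad\tau_j\ne\tau_{j+1}.$$
For $\kappa=3$ this is possible because $\ell\ge3$. If $\Gamma$ is two-sided, then $D_\ell\equiv\ell-1\pmod2$, so alternating values work with $\kappa=2$.

**The set $W$.** Let $\Omega$ be the set of tokens. The points of $H$ are triples $(\tau,y,S)$ with $\tau\in[\kappa]$, $y\in\{0,1\}^n$ and $S\subseteq\Omega$, where $S$ is stored as $|\Omega|$ bits. The set $W$ contains the *base points*
$$b(y)=\big(\sigma(y)\bmod2,\ y,\ \{\beta_{\sigma(y)}\}\big).$$
For each track, each $0\le j\le\ell$ and each $y$ with $\sigma(y)=\sigma+D_j$, it also contains a *segment* $P_j(y)$, which is the following path:

- for $j=0$: $(\tau_1,y,\{\omega_0,\omega_1\})$, $(\tau_1,y,\{\omega_1\})$;
- for $0<j<\ell$: $(\tau_j,y,\{\omega_j\})$, $(\tau_j,y,\{\omega_j,\omega_{j+1}\})$, $(\tau_{j+1},y,\{\omega_j,\omega_{j+1}\})$, $(\tau_{j+1},y,\{\omega_{j+1}\})$;
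- for $j=\ell$: $(\tau_\ell,y,\{\omega_\ell\})$, $(\tau_\ell,y,\{\omega_\ell,\omega_{\ell+1}\})$.

The segments are disjoint, and $H[W]$ has exactly the following edges.

- A change of $\tau$ occurs only in the middle of a four-point segment.
- A change of $S$ joins a pair of tokens to one of its members. This gives the other edges within segments, the edge from $b(y)$ to the start of $P_0(y)$, and the edge from the end of $P_\ell(y)$ to $b(y)$.
- A change of $y$ needs a set $S$ that occurs with two checksums. The only such sets are $\{\omega_j\}$ with $1\le j\le\ell$, and their checksums differ by $D_j-D_{j-1}$. So the end of $P_{j-1}(y)$ is adjacent to the start of $P_j(y')$ exactly when step $j$ takes $y$ to $y'$.

The segments therefore concatenate into disjoint paths, which we call *wires*. Each wire has an even number of points, and only its ends can be adjacent to base points. Both ends are attached exactly when the wire is a complete run of a rule. Every complete run occurs.

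**The independence number.** We argue as for double subdivisions [18]. An independent set contains at most half of each wire, and at least one point fewer if it contains the base points at both ends. Deleting one base point for each such wire leaves an independent set of $\Gamma$. This proves "$\le$" in (3).

Conversely, given an independent set of $\Gamma$, every wire has an end that is not adjacent to a chosen base point. Taking alternate points from that end gives equality.

**The score.** Membership in $W$ depends only on the *type* $(\tau,\sigma(y),S)$, and requires $|S|\le2$. Number the tokens. Let $A$ have the five digits
$$\tau,\qquad\sigma(y),\qquad|S|,\qquad\sum_{\omega\in S}\omega,\qquad\sum_{\omega\in S}\omega^2$$
in a polynomially bounded base that exceeds all their values. Then $A$ is additive, separates adjacent points, and determines the type whenever $|S|\le2$. Let $\mathcal R$ consist of the scores of the types listed above. ∎

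## E Proof Of Lemma 3

Put
$$\gamma=B+1,\qquad R_b=(\gamma+1)(\gamma+b)+1\quad(0\le b\le B),\qquad R=R_B.$$
Introduce new binary coordinates $s_j$ with *costs* $c_j$, of two kinds:

1. $R^2+R$ coordinates of each of the costs $\gamma,2\gamma,\dots,\gamma^2$ and $R_0,\dots,R_{B-1}$;
2. for each $b$, exactly $R_b-\mathbb I\{b\in\mathcal R\}$ coordinates of cost $R_b-1$.

Use the additive weight
$$L(x,s)=R_{A(x)}-\sum_jc_js_j .$$
Points with $L\le0$ can be ignored. Every other point has $|s|<R$. Call it a *root* if $s=0$, *terminal* if $1\le L\le\gamma$, and *intermediate* otherwise. Adjacent weights differ by at least $\gamma$, so the terminal points form an independent set.

**No intermediate point has a weight $R_b$.** Otherwise its total cost would be a positive multiple of $\gamma+1$ smaller than $\gamma(\gamma+1)$. All individual costs below $\gamma(\gamma+1)$ are multiples of $\gamma$. So the total would be divisible by both $\gamma$ and $\gamma+1$, which is impossible.

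**Intermediate points can be discarded.** The intervals $(c_j,c_j+\gamma]$ for costs of the first kind cover all integers in $(\gamma,R]$ except the $R_b$. Thus each intermediate point has at least $R^2$ terminal neighbours obtained by switching on a coordinate. These have $|s|\ge2$, and each arises in this way from fewer than $R$ points.

An independent set with $u$ intermediate points therefore omits at least $uR$ terminal points with $|s|\ge2$. Delete its intermediate points, losing weight at most $uR$, and add all terminal points with $|s|\ge2$. These are not adjacent to roots, so the set stays independent, and its weight does not fall.

**The remaining problem.** Each terminal point is adjacent to at most one root. Consider a root with $A(x)=b$. The only cost in $[R_b-\gamma,R_b-1]$ is $R_b-1$. So this root has exactly $R_b-\mathbb I\{b\in\mathcal R\}$ terminal neighbours, each of weight 1. Choosing it in place of them gains $\mathbb I\{x\in W\}$.

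The optimum is therefore $c+\alpha(H[W])$, where $c$ is the total weight of the terminal points. Dynamic programming computes $c$. ∎

## F Proof For Theorem 3

**Membership in PSPACE.** Every function of two bits $z,z'$ is an affine function plus a multiple of $\mathbb I\{z\ne z'\}$. Hence every linear functional has the form
$$\Phi(f)=\text{const}+\sum_x\ell(x)f(x)+\sum_iw_i\,\mathbb P\big(f(X^{i\to0})\ne f(X^{i\to1})\big),$$
with $\ell(x)$ computable in polynomial time. Let $J=\{i:w_i>0\}$, and substitute $g(x)=f(x)\oplus\bigoplus_{i\in J}x_i$. The functional keeps its form, with $w_i$ replaced by $-|w_i|$.

Maximising it is then a minimum cut problem [19]. Edges of the cube carry the disagreement penalties, and each point is joined to the source or the sink according to the sign of its linear coefficient.

After clearing denominators, the capacities are integers with polynomially many bits. The network written in unary has exponential size, and each of its bits is computable in polynomial space. By (F2), so is $\max\Phi$. The vertices of the polytope of consistent families have a known common denominator, so a lexicographic perturbation of $\Phi$ lets us read an optimal vertex from the optimal value. By (F1), $\mathrm{CMP}(2,2)\in\mathrm{PSPACE}$.

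**Membership in NEXP.** By Carathéodory's theorem, a consistent family comes from a mixture of at most $dm^k+1$ functions. Guess their value tables and solve a linear program for the weights. Thus $\mathrm{CMP}(k,m)\in\mathrm{NEXP}$.

Joint necessity is a special case of CMP. It forces $\nu_i$ to put mass $\mathbb P(Z=1\mid X_i=a)$ on the indicator of arm $a$, and the remaining mass on the zero function.

**Hardness.** Let $\mathcal I$ be the convex hull of the vectors
$$\Big(\mathbb P(X\in I),\ \big(\mathbb P(X\in I,\,X_i=a)\big)_{i,\ a\ge1}\Big),$$
where $I$ ranges over the independent sets of the Hamming graph. An SCM has the property in Definition 2 exactly when $F^{-1}(1)$ is almost surely independent. So joint necessity decides membership in $\mathcal I$, with vectors that do not define valid tables rejected directly.

The empty set, the origin, and the single points with one non-zero coordinate give a full-dimensional simplex in $\mathcal I$, and hence an interior point. By (F1), a joint necessity oracle maximises any additive weight over independent sets. By Lemmas 3 and 2 it computes $\alpha(\Gamma)$, since $|W|$ is computable from the law of $A$. Lemma 1(a) gives PSPACE-hardness with $\kappa=2$, and Lemma 1(b) gives NEXP-hardness with $\kappa=3$.

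Finally, for fair binary treatments, every point of $\mathcal I$ has $\mathbb P(Z=1)\le1/2$. For such tables $p_{i0}+p_{i1}\le1$, so the Tian–Pearl upper bound is $p_{i1}$. By (1), it is attained exactly when $\nu_i(\mathbf 1)=0$. Attaining it for every $i$ is joint necessity. ∎

## G Proof Of Lemma 4

Write $\bar z=\mathbb I\{z\ne0\}$. Call the new fair treatments $u,v$ and the others $s_0,\dots,s_B$. For fixed $(x,s)$, the four values of $(u,v)$ form a *square*. Put $M=2B+2$ and
$$L=2A(x)+1+M(u+v)-\sum_{j=0}^B(2M+2j)s_j .$$
Let $C_u(f)$ be the probability that $f$ is non-zero at both ends of a random line in direction $u$, and define $C_v(f)$ likewise. Set
$$\Phi_0(f)=\mathbb E[L\bar f\,]-\mathbb E\big[(2-u-v+|s|)\,\mathbb I\{f=2\}\big]-3M\big(C_u(f)+C_v(f)\big).$$
This is linear in the marginal SCMs, because both weight functions are additive.

**The maximisers of $\Phi_0$.** The functional splits over squares, and a square of probability $\rho$ contributes an integer multiple of $\rho/4$. Since $L<3M$, an optimal square has no two adjacent non-zero values. It uses the value 2 only at $(u,v,s)=(1,1,0)$. There are three cases.

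- If $s=0$, then $L>0$ and the two diagonals have equal weight. The optimal squares are indexed by $z\in[m]$, with $f_{11}=z$, $f_{00}=\bar z$ and $f_{01}=f_{10}=1-\bar z$.
- If $s=e_j$, then $L=2(A(x)-j)+1$ at $(1,1)$, and $L<0$ elsewhere. So $f_{11}=\mathbb I\{A(x)\ge j\}$ and the other values are 0.
- If $|s|\ge2$, then $L<0$ and $f=0$.

The maximisers are therefore the functions $f_g$ obtained by taking $z=g(x)$ in the first case.

**Recovering $\Psi$.** Write $h(b,z)=\sum_{j\le b}w_j(z)$, and put $\phi_i(z,z')=4\psi_i(z,z')-3\,\mathbb I\{\bar z\ne\bar z'\}$. Let $f^{i\to a}$ denote the value of $f$ at a random point with coordinate $i$ set to $a$. Define
$$\Phi_1(f)=\frac1{(1-\lambda)^{B+1}}\sum_i\sum_{a<b}\mathbb E\,\phi_i(f^{i\to a},f^{i\to b})+\frac4{(1-\lambda)^B}\sum_{j=0}^B\mathbb E\big[w_j(f^{s_j\to0})\,\mathbb I\{f^{s_j\to1}=1\}\big],$$
where $i$ runs over the original treatments.

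Take $f=f_g$. The indicator in the second sum is 1 exactly when $u=v=1$, all other $s_{j'}$ vanish and $A(x)\ge j$. The second term thus equals $\mathbb E\,h(A(X),g(X))$.

For the first term, note that $\phi_i(z,z')=\mathbb I\{z\ne z'\}$ on $\{0,1\}^2$. When $s=0$ and $g$ takes the values $z,z'$, averaging over $(u,v)$ gives
$$\tfrac14\big(\phi_i(z,z')+3\,\mathbb I\{\bar z\ne\bar z'\}\big)=\psi_i(z,z').$$
The contribution of $s\ne0$ does not depend on $g$. Hence $\Phi_1(f_g)-\Psi(g)$ is constant.

**Combining the two.** Let $\Lambda$ be the sum of the absolute coefficients of $\Phi_1$, and set
$$\Phi=(8\Lambda/\pi_{\min})\,\Phi_0+\Phi_1.$$
Replacing a non-optimal square of probability $\rho$ by an optimal one raises $\Phi_0$ by at least $\rho/4$. In each direction, the lines meeting the square have probability at most $\rho/\pi_{\min}$. So $\Phi_1$ falls by at most $2\Lambda\rho/\pi_{\min}$, and $\Phi$ does not fall. Its maximum is therefore attained at some $f_g$.

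The constant $c$ is found by dynamic programming at $g\equiv0$. The bounds on the coefficients follow from the formulas. ∎

## H Proof For Theorem 4

Membership was shown in Section F. It suffices to treat (I) and (II), since a joint SCM cannot use outcome values that have probability zero.

Take $\Gamma$ from Lemma 1(b), and $H,A,W$ from Lemma 2 with $\kappa=3$. The original treatments are $x=(x_0,y,S)$. Here $x_0$ is uniform on $[k_0]$, with $k_0=3$ in (I) and $k_0=2$ in (II). The bits of $y$ are fair, and the token bits are Bernoulli$(\lambda)$. After applying Lemma 4 there will be $d=n+|\Omega|+B+4$ treatments, which is at least the size of $\Gamma$. We take $\lambda=1/2$ or $\lambda=1/d$.

**The objective.** Let a value $g(x)=z\ne0$ *encode* the point $(x_0+2(z-1),y,S)$. A first coordinate of 3 counts as lying outside $W$. Two values $z,z'$ on a line in direction $i$ *conflict* if $z=z'\ne0$, or if $i=0$ and both are non-zero. A conflict-free $g$ encodes an independent set, and every independent subset of $W$ is encoded by a conflict-free $g$.

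Let
$$\mu_*=\frac{\lambda^2(1-\lambda)^{|\Omega|-2}}{k_02^n}$$
be the probability of a point with two tokens. Put $h_0(x,z)=\mu_*/\mu(x)$ if $(x,z)$ encodes a point of $W$, and $h_0(x,z)=0$ otherwise. Then $0\le h_0\le1$. Define
$$\Psi(g)=\mathbb E\,h_0(X,g(X))-2\sum_i\sum_{a<b}\mathbb P\big(g(X^{i\to a})\text{ and }g(X^{i\to b})\text{ conflict}\big).$$
Setting a conflicting value $g(x)$ to zero loses at most $\mu(x)$ in the first term and gains at least $2\mu(x)$ in the second. A conflict-free $g$ earns $\mu_*$ for each encoded point of $W$. Hence
$$\max\Psi=\mu_*\,\alpha(H[W]). \tag{5}$$

This objective has the form (4), with $\psi_i(z,z')=\bar z+\bar z'-2\,\mathbb I\{\text{conflict}\}$ and reward
$$h_0(x,z)-\bar z\sum_i\frac{k_i-1}{\pi_i(x_i)} .$$
The added terms cancel because $\sum_a\mathbb E\,\bar g(X^{i\to a})=\mathbb E[\bar g(X)/\pi_i(X_i)]$. The sum over $i$ depends only on $|S|$, so the reward depends on $x$ only through $A(x)$. Let $\Phi$ and $c$ be given by Lemma 4.

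**A joint SCM for yes-inputs.** We need a solution whose marginals can be computed without knowing it. Randomising the colours achieves this, as in zero-knowledge proofs [20]. Broadbent and Grilo [21] use the same principle for the quantum marginal problem.

Fix a proper 4-colouring of $\Gamma$. Give each wire the colour of the base point at its start, if there is one. Otherwise give it any colour different from that of the base point at its end, if any. Choose a colour uniformly at random, and let $I$ consist of:

- the base points of that colour;
- the even positions on wires of that colour;
- the odd positions on all other wires.

The first position of a wire is odd and the last is even, so $I$ is independent. Its expected size is
$$\alpha_*=2^n/4+(|W|-2^n)/2.$$
Let $G$ be the random function that encodes $I$. The marginals $\nu^*$ of the joint SCM $F=f_G$ satisfy
$$\Phi(\nu^*)=c+\mu_*\alpha_*. \tag{6}$$

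**Computing $\nu^*$.** Consider the points of $W$ that can be encoded on one line of the original treatments. Their parts $(y,S)$ are equal or adjacent. By the construction in Section D, these points are pairwise adjacent or lie in one segment.

In the first case, at most one of them belongs to $I$. Each does so with probability $1/4$ if it is a base point or an even position, and $3/4$ if it is an odd position. In the second case, $I$ contains the even positions with probability $1/4$ and the odd ones otherwise.

Segments have even length, so the parity of a position is determined by its type. The law of $G$ on a line is thus an explicit function of the scores $A$ on that line, independent of the colouring.

The function $f_G$ is determined by $G$, $A$, $u$, $v$, and by whether $s$ is zero, a particular $e_j$, or has at least two ones. Dynamic programming therefore computes $\nu^*$ in polynomial time.

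**The reduction.** On any input, run this computation. If the result is not a family of distributions satisfying (6), the input is a no-input. In that case, output two marginal SCMs that assert $Z=0$ and $Z=1$ respectively. Otherwise output $\nu^*$.

For a yes-input, $\nu^*$ is consistent. For a no-input, (3), (5), (6) and Lemma 1(b) show that every consistent $\nu$ satisfies
$$\Phi(\nu^*)-\Phi(\nu)\ \ge\ \mu_*\big(2^n/4-\alpha(\Gamma)\big)\ \ge\ \mu_*2^n\,d^{-O(1)}>0 .$$
With $\lambda=1/2$, this proves hardness for uniform treatments.

With $\lambda=1/d$, we have $\mu_*2^n=\Omega(d^{-2})$ and $(1-\lambda)^{-B}=O(1)$. The coefficients of $\Phi$ are then at most $d^{O(1)}$. So $\nu^*$ is $d^{-C}$-far for an absolute constant $C$. ∎

## I Proof Of Corollary 1

By Theorem 4, certificates as in (a) would give $\mathrm{NEXP}\subseteq\mathrm{coNP}$. Then $\mathrm{NP}=\mathrm{coNP}=\mathrm{NEXP}$, contradicting the nondeterministic time hierarchy theorem. A test as in (b) would decide every NEXP language in exponential time. In the binary case, certificates would put $\mathrm{CMP}(2,2)$ in coNP, and Theorem 3 would give $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$. ∎
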